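# Active learning of mixtures in high dimensions: How much any strategy can gain over passive learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin-based active learning can be less accurate than uniform sampling when the labeling budget is small compared to the dimension. Țifrea, Clarysse and Yang proved this for a two-class mixture and asked whether some other strategy improves on uniform sampling. We determine the smallest test error attainable by any adaptive strategy and any classifier, when pool size, budget and dimension grow proportionally. The result covers mixtures with one signal direction, isotropic Gaussian noise and an arbitrary light-tailed signal distribution. The optimal error is the value of a one-dimensional optimal stopping problem. For Gaussian and truncated Gaussian mixtures, margin-based sampling attains it once the classifier also learns from the unlabeled pool. It then beats every passive learner at every budget, but its relative saving persists at vanishing budgets only above the spectral threshold. For other signal distributions, the same method loses an arbitrarily large factor to passive learning.

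## 1 Introduction

Labels often cost much more than the covariates they describe. Active learning (AL) tries to spend them where they matter most. A common method is margin-based active learning (M-AL), which queries the points closest to the current decision boundary. When the budget far exceeds the dimension, M-AL can need exponentially fewer labels than passive learning (PL), i.e. uniform sampling [1].

The situation changes at small budgets. Țifrea, Clarysse and Yang [2] show that oracle and two-stage M-AL with the max-$\ell_2$-margin classifier are worse than PL on a mixture of truncated Gaussians. In their experiments, several other strategies also often lose to PL. They leave open whether any strategy provably helps in this regime.

Existing sharp analyses do not settle this question. Some concern a fixed selection rule [3, 4], two-stage empirical risk minimization [5], or online learning with a fixed update rule [6]. Others use the non-rigorous replica method for Gaussian covariates, where the pool says nothing about the target [7, 8]. For mixtures, the Bayes-optimal performance is known with no labels [9] and, for the Gaussian mixture, with uniformly sampled labels [10]. Those proofs need the labeled set to be independent of the pool, whereas an active learner may choose it as an arbitrary function of the pool and of earlier labels.

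We make three contributions.

1. We compute the limiting test error of the best active learner, with no restriction on adaptivity or computation (Theorem 1). The formula allows imbalanced classes and discontinuous learning curves.
2. For Gaussian and truncated Gaussian mixtures, we show that an efficient form of M-AL is optimal (Theorem 2), and we quantify its gain over the best passive learner (Theorem 3).
3. We show that this optimality depends on the distribution. When many points lie very close to the true boundary, the same algorithm is worse than PL by an arbitrary factor (Theorem 4).

## 2 Active learning for classification

**Data distribution.** Fix $\lambda>0$ and a law $\nu$ on $\mathbb R\setminus\{0\}$ that charges both half-lines. We assume that $s\sim\nu$ satisfies $\mathbb Es^2=1$ and $\mathbb Ee^{t|s|}<\infty$ for all $t$. An unknown direction $w\sim\mathcal N(0,\lambda I_d/d)$ is drawn once. Given $w$, samples are independent copies of
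$$x=s\,w+z,\qquad y=\operatorname{sgn}(s),\qquad (s,z)\sim\nu\otimes\mathcal N(0,I_d).\tag{1}$$

The *Gaussian mixture* has $s$ uniform on $\{\pm1\}$. The *truncated mixture* has density proportional to $\exp(-(|s|-\mu)^2/2\sigma^2)$ with $\mu\ge0$, which is the signal distribution of [2]. Unlike [2], we let the noise $z$ act on the signal coordinate too. Its size there, relative to the signal, is $\lambda^{-1/2}$.

**Learners.** A learner knows $\nu$ and $\lambda$ and sees a pool $X\in\mathbb R^{N\times d}$ of unlabeled samples. It requests at most $\alpha N$ labels, one at a time, and outputs an arbitrary classifier. Let $\mathcal R_N(\alpha)$ be the infimum of the expected test error over all such learners, including randomized ones.

We fix $\alpha\in(0,1)$ and let $N/d\to\beta\in(0,\infty)$. The budget is thus about $\alpha\beta d$, which may be any small multiple of the dimension.

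## 3 Theoretical analysis of optimal AL in high dimensions

### 3.1 Warm-up: deciding whether to label one point

Let $\xi_u=us+B_u$, where $B$ is an independent Brownian motion. We call $u$ the *level*. One can think of $\xi_u$ as the margin of one pool point under a classifier of quality $u$.

Given the path up to level $u$ with $\xi_u=h$, the law of $s$ is
$$\nu_{u,h}(ds)\propto e^{hs-us^2/2}\,\nu(ds).$$
Let $m_u(h)$ be its mean, $m_u^\pm(h)$ its mean given $y=\pm1$, and $p_u(h)$ the probability that $y=1$. Define
$$V_u=p_u(1-p_u)(m_u^+-m_u^-)^2,\qquad \bar V(u)=\mathbb EV_u(\xi_u),\qquad Q(u)=\mathbb E\,m_u(\xi_u)^2.$$
The value $V_u(h)$ is the expected reduction in the variance of $s$ from seeing the label. The Bayes error at level $u$ is
$$\operatorname{Err}(u)=\mathbb E\min\{p_u(\xi_u),1-p_u(\xi_u)\}.$$
It is continuous and nonincreasing, and strictly decreasing if $\nu$ is symmetric.

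A *rule* $\tau$ is a randomized stopping time of $\xi$ with finitely many values in $[0,\infty]$. The point is labeled at level $\tau$, and the *cost* of the rule is $\mathbb P(\tau<\infty)$. The minimum mean squared error for $s$ at level $u$ is then $1-Q_\tau(u)$, where
$$Q_\tau(u)=Q(u)+\mathbb E[V_u(\xi_u);\ \tau\le u].$$

### 3.2 Main result for arbitrary strategies

Put $\Gamma=\beta\lambda^2/(1+\beta\lambda)$, and define on $[0,\Gamma]$
$$g(u)=\frac1\beta\Big(\frac1{\lambda-u}-\frac1\lambda\Big),\qquad \Phi_\tau(u)=\int_0^u(Q_\tau-g).$$
Note that $g(0)=0$ and $g(\Gamma)=1$. Call $u$ a *record* if $\Phi_\tau(u)=\max_{[0,u]}\Phi_\tau$. We say that $\tau$ *reaches* $\gamma$ if $\gamma$ is a record and every finite value of $\tau$ is a record in $[0,\gamma]$. Let
$$\gamma^\star(\alpha)=\sup\{\gamma\le\Gamma:\ \text{some rule of cost less than }\alpha\text{ reaches }\gamma\}.$$

**Theorem 1 (Optimal error).** For all $\nu,\lambda,\beta,\alpha$ as in Section 2,
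$$\operatorname{Err}(\gamma^\star(\alpha+))\le\liminf_N\mathcal R_N(\alpha)\le\limsup_N\mathcal R_N(\alpha)\le\operatorname{Err}(\gamma^\star(\alpha)).$$
Since $\gamma^\star$ is monotone, $\mathcal R_N(\alpha)\to\operatorname{Err}(\gamma^\star(\alpha))$ for all but countably many $\alpha$.

### 3.3 Efficient algorithms and margin-based sampling

Algorithm 1 is an orthogonalized form of approximate message passing [11] with label queries between iterations. Message passing was proposed as a heuristic for AL in [8]. The entry $h_i$ is the margin of $x_i$, corrected for the influence of $x_i$ on the classifier.

> **Algorithm 1.** Start with $\hat w=0$, $h=0$, $u_0=0$. For $k=1,\dots,K$:
>
> 1. Query a batch of points based on the margins $h_i$. The *M-AL version* queries the $\lfloor\alpha N/K\rfloor$ unlabeled points with smallest $|h_i|$, breaking ties at random.
> 2. Set $m_i=m^{y_i}_{u_{k-1}}(h_i)$ for labeled points and $m_i=m_{u_{k-1}}(h_i)$ for the others.
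> 3. Set $q_k=\|m\|^2/N$, $u_k=\beta\lambda^2q_k/(1+\beta\lambda q_k)$ and $\Delta=(u_k-u_{k-1})_+$.
> 4. Orthonormalize $m$ against $e_1,\dots,e_{k-1}$ to get $e_k$. Orthonormalize $X^\top e_k$ against $a_1,\dots,a_{k-1}$ to get $a_k$.
> 5. Update $\hat w\leftarrow\hat w+\sqrt\Delta\,a_k$ and $h\leftarrow h+\Delta m+\sqrt\Delta\,(I-\sum_{j\le k}e_je_j^\top)Xa_k$.
>
> Predict $+1$ at $x$ if $p_{u_K}(\hat w\cdot x)\ge1/2$.

Define $\gamma^{\rm alg}(\alpha)\le\gamma^\star(\alpha)$ like $\gamma^\star(\alpha)$, with the stronger requirement that $Q_\tau\ge g$ on all of $[0,\gamma]$.

**Theorem 2 (Efficient optimal learners).**

(a) For every $\nu$ and $\gamma<\gamma^{\rm alg}(\alpha)$, some version of Algorithm 1 with constant $K$ uses at most $\alpha N$ labels and has limiting error at most $\operatorname{Err}(\gamma)$.

(b) For the Gaussian and truncated mixtures, $\gamma^{\rm alg}=\gamma^\star$ and this function is continuous. For every $\alpha$, the error of the M-AL version tends to $\operatorname{Err}(\gamma^\star(\alpha))$ as $N\to\infty$ and then $K\to\infty$.

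For these two mixtures, let $\alpha'$ be the budget at which the best passive learner has the same limiting error as the best active learner with budget $\alpha$. The passive learner may use the whole pool and any classifier. Following [12], we call $\operatorname{eff}(\alpha)=\alpha'/\alpha$ the *data efficiency*. Let $u_\circ$ be the largest solution of $Q=g$.

**Theorem 3 (Gain over PL).** For the Gaussian and truncated mixtures,
$$1<\operatorname{eff}(\alpha)\le\frac{V_{\gamma^\star(\alpha)}(0)}{\bar V(\gamma^\star(\alpha))}\qquad\text{and}\qquad\lim_{\alpha\to0}\operatorname{eff}(\alpha)=\frac{V_{u_\circ}(0)}{\bar V(u_\circ)}.$$
The limit equals $1$ if $\beta\lambda^2\le1$ and exceeds $1$ otherwise.

**Theorem 4 (Failure of M-AL).** For every $C>1$ there are $\lambda$, $\beta$ and a symmetric four-point law $\nu$ with the following property. For all small $\alpha$ and all sufficiently large $K$, the M-AL version with budget $\alpha$ has larger limiting error than the best passive learner with budget $\alpha/C$.

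### 3.4 Proof sketch and interpretation

**Proof intuition.** We give the analyst a slightly less noisy copy of the pool than the learner has. The probability of any sequence of queries is then a smooth function of the analyst's data. A log-Sobolev inequality shows that, given many posterior samples, these data are close to an explicit Gaussian matrix.

Two facts follow for every strategy. First, the margins of the pool points evolve like copies of $\xi$, so the strategy acts on a typical point as a rule $\tau$. Second, the posterior entropy is given by a Thouless–Anderson–Palmer formula [13]. Since a small batch of labels carries little information, the level can jump only between points of equal height for $\Phi_\tau$. An interpolation bound shows that it cannot skip a higher point.

Using many posterior samples is inspired by Subag and by Chen, Panchenko and Subag [14]. The equal-height condition is an adaptive version of the Maxwell construction [15]. We also use pinning [16] and a Guerra-type interpolation [17].

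**Interpretation.** The condition $\beta\lambda^2>1$ is the threshold above which the top principal component of the pool correlates with $w$. Below it, no strategy saves a constant fraction of the labels as $\alpha\to0$. For the Gaussian mixture we have $V_u=4p_u(1-p_u)$, so the limit in Theorem 3 lies between $1/(4\operatorname{Err}(u_\circ))$ and $1/(2\operatorname{Err}(u_\circ))$. This is a high-dimensional counterpart of the inverse-error law of [12].

## 4 Discussion and future work

In model (1), the question of [2] has a positive answer, and Theorem 1 gives the exact size of the possible improvement. For the truncated mixture, querying near the boundary is optimal when margins are estimated well. For other distributions, the most uncertain points can carry almost no information about $w$.

Our lower bound uses the noise in the signal coordinate, so it does not cover the exactly separable model of [2]. We also do not know whether an efficient learner can beat $\gamma^{\rm alg}$ when $\gamma^{\rm alg}<\gamma^\star$.

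## A Proof of Theorem 1

### Step 1: The posterior under an arbitrary strategy

Let $R=\lfloor\log\log N\rfloor$, $\varepsilon=R^{-1/2}$ and $J=\lfloor\log R\rfloor$. After scaling by $\sqrt{1+\varepsilon}$, the learner's pool can be written as $X'=X+\sqrt\varepsilon\,G'$. Here $G'$ is an independent standard Gaussian matrix, and $X$ follows (1) with $\lambda(1+\varepsilon)$ in place of $\lambda$. This parameter tends to $\lambda$, and the change affects the law of the test point by $o(1)$ in total variation, so we keep writing $\lambda$.

The learner sees $X'$, its own randomness $U$, and the requested labels. We may assume that it first permutes the rows and the columns at random.

Write $w=\rho\omega$ with $\rho=\sqrt{\lambda/d}$, and let $\theta=(s,\omega)\in\mathbb R^{N+d}$. Fix a sign-preserving quantizer $[\cdot]$ with at most $J$ values, such that $|[x]|\le\min(|x|+1,J)$ and $\mathbb E(\theta_i-[\theta_i])^2\to0$.

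Draw a uniform number in $\{0,\dots,\lceil\sqrt N\rceil-1\}$ and that many independent uniform coordinates $j$ of $\theta$. The *pins* consist of this set of coordinates together with the values $[\theta_j]$ and $\lfloor N\theta_j\rfloor$. They have entropy $O(\sqrt N\log N)$ and are hidden from the learner.

Let $\emptyset=S_0\subset\dots\subset S_K$ be the labeled sets after $K$ stages of the learner, with $K$ fixed. Queries within a stage may be adaptive. Let $D_t$ record the pins, the sets $S_1,\dots,S_t$ and their labels. Then $H(D_t)=O(N)$. Put $\mathcal F_t=\sigma(X,D_t)$.

Given the pin positions, the event $\{D_t=D\}$ has the form
$$\{\theta\in C_D\}\cap\{(X',U)\in E_D\}.\tag{2}$$
Here $C_D$ says that $\theta$ agrees with the recorded labels and pins, and $E_D$ says that the learner makes the recorded queries when given the recorded answers. Hence $(X',U)$ is independent of $\theta$ given $\mathcal F_t$. The posterior has density
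$$L_t^{-1}\exp\big(s^\top Xw-\tfrac12\|s\|^2\|w\|^2\big)\,\mathbf 1\{\theta\in C_{D_t}\}\tag{3}$$
with respect to the prior, where $L_t$ is the normalizing constant.

Write $\langle\cdot\rangle_t$ for the posterior expectation and $\mu_i^t$ for the posterior law of $s_i$. Set
$$\gamma_t=\|\langle w\rangle_t\|^2,\quad v_t=\operatorname{tr}\operatorname{Cov}_t(w),\quad q_t=\|\langle s\rangle_t\|^2/N,\quad h^t=X\langle w\rangle_t-v_t\langle s\rangle_t.$$
The *history* $\mathcal H_t$ of row $i$ consists of $(h_i^j,\mu_i^j,\mathbf 1\{i\in S_j\})_{j\le t}$, together with $y_i$ if $i\in S_t$.

The levels $\gamma_t$ and the empirical law over rows of $(s_i,\mathcal H_K)$ are tight. Along any subsequence we may pass to a joint limit in law, denoted by $(\gamma_0,\dots,\gamma_K,\hat{\mathbb P})$. This limit may be random. The following proposition is proved in Appendix B.

**Proposition 5.** Almost surely, $0\le\gamma_0\le\dots\le\gamma_K\le\Gamma$ and the following hold.

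(i) Put $h^{-1}=\gamma_{-1}=0$. Under $\hat{\mathbb P}$, we have $s\sim\nu$, and $h^{t+1}-h^t-(\gamma_{t+1}-\gamma_t)s$ is $\mathcal N(0,\gamma_{t+1}-\gamma_t)$ and independent of $(s,\mathcal H_t)$. Given $\mathcal H_t$, the law of $s$ is $\mu^t$. This law equals $\nu_{\gamma_t,h^t}$, conditioned on the label if it is known. If the learner chooses all but $o(N)$ points of $S_{t+1}$ at time $t$, membership in $S_{t+1}$ may be added to $\mathcal H_t$.

(ii) For $u\ge\gamma_t$, let $1-Q^t(u)$ be the minimum mean squared error for $s$ under $\hat{\mathbb P}$, given $\mathcal H_t$ and a further Gaussian observation with signal-to-noise ratio $u-\gamma_t$. Then $Q^t(\gamma_t)=g(\gamma_t)$.

(iii) $\int_{\gamma_t}^u(Q^t-g)\le0$ for all $u\in[\gamma_t,\Gamma]$.

(iv) The level $\gamma_0$ maximizes $\Phi(u):=\int_0^u(Q-g)$ on $[0,\Gamma]$. If $|S_{t+1}\setminus S_t|\le\delta N$, then $\int_{\gamma_t}^{\gamma_{t+1}}(g-Q^t)\le2\delta\log(2e/\delta)$.

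Moreover, the Bayes test error given $\mathcal F_K$ converges to $\mathbb E\operatorname{Err}(\gamma_K)$.

### Step 2: Adjusting rules

We use three facts.

*Perturbation.* Since $V_u(\xi_u)\le\mathbb E[s^2\mid\xi_u]$, changing $\tau$ on an event of probability $\eta$ changes $Q_\tau$ by at most $\sqrt{\eta\,\mathbb Es^4}$.

*Seeding.* Setting $\tau=0$ independently with probability $b$ increases $Q_\tau(u)$ by $b\,\mathbb E[V_u(\xi_u);\tau>u]$. Since $V$ is positive and continuous, this is at least $b\,c(\alpha)>0$, uniformly over $u\le\Gamma$ and rules of cost at most $\alpha<1$.

*Markov form.* Let $u_1<u_2<\cdots$ be the finite values of $\tau$. Consider the rule that, if it has not yet stopped, stops at $u_j$ with probability $P_j(\xi_{u_j})=\mathbb P(\tau=u_j\mid\tau\ge u_j,\xi_{u_j})$. By induction on $j$, it gives the same law of $(s,\xi_u)$ on $\{\tau>u\}$, and hence the same $Q_\tau$.

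Together these give the following statement.

$(\ast)$ Every rule $\tau$ of cost less than $\alpha$ can be replaced by a Markov rule $\tilde\tau$ of cost less than $\alpha$, with the same levels and the level $0$, with continuous $P_j<1$, and with $Q_{\tilde\tau}\ge Q_\tau+a$ for some $a>0$.

Call $u$ a *$\delta$-record* if $\Phi_\tau(u)\ge\max_{[0,u]}\Phi_\tau-\delta$.

**Lemma 6.** Let $\alpha<\alpha'<1$ and $\eta>0$. There is $\delta>0$ with the following property. If $\tau$ has cost at most $\alpha$, and $\gamma$ and all finite values of $\tau$ are $\delta$-records in $[0,\gamma]$, then $\gamma\le\gamma^\star(\alpha')+\eta$.

*Proof.* We may decrease $\eta$. With an independent Brownian motion $B'$, let $\xi'_u=B'_{\min(u,\eta)}+\xi_{(u-\eta)_+}$. Let $\tau'$ be the rule $\tau$ applied to $\xi'$. The event $\{\tau'=u\}$ is then known at level $(u-\eta)_+$.

The laws of $(s,\xi')$ and $(s,\xi)$ are within $\sqrt\eta$ in total variation, and $\mathbb E(\xi_u'-\xi_u)^2=O(\eta)$. Truncating $V$ and using its continuity gives $\sup_u|Q_{\tau'}-Q_\tau|\to0$ as $\eta\to0$, uniformly in $\tau$. For small $\eta$, seeding $\tau'$ with $b=(\alpha'-\alpha)/2$ therefore gives a rule $\tau''$ of cost less than $\alpha'$ with $Q_{\tau''}\ge Q_\tau+a$. Here $a>0$ does not depend on $\tau$.

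Take $\delta<a\eta$, and let $r(u)$ be the smallest maximizer of $\Phi_{\tau''}$ on $[0,u]$. If $u$ is a $\delta$-record of $\Phi_\tau$, then $r(u)\ge u-\eta$. Hence $r(\tau'')$ is a rule, where $r(\infty)=\infty$. Labeling earlier only increases $Q_{\tau''}$, so records stay records. Thus $r(\tau'')$ reaches $r(\gamma)\ge\gamma-\eta$. ∎

### Step 3: The lower bound

Split the queries of any learner into $K$ stages of at most $N/K$ queries, and fix a realization of the limit in Proposition 5. Let $\tau$ be the Markov rule that, at step $t$, stops at level $\gamma_t$ with probability
$$\hat{\mathbb P}(i\in S_t\mid i\notin S_{t-1},\ h^t=\xi_{\gamma_t}).$$
By (i) and induction, the law of $(s,h^t)$ on $\{i\notin S_t\}$ equals that of $(s,\xi_{\gamma_t})$ on the event that $\tau$ has not stopped by step $t$. So $\tau$ has cost at most $\alpha$, and $Q_\tau=Q^t$ on $[\gamma_t,\gamma_{t+1})$.

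By (iii) and (iv), $\Phi_\tau\le\Phi_\tau(\gamma_0)$ on $[0,\gamma_K]$. Let $\Delta_t=\Phi_\tau(\gamma_t)-\Phi_\tau(\gamma_{t+1})\ge0$. Part (iv) gives $\Delta_t=O(\log K/K)$. Since $Q^t$ is nondecreasing and $g$ is Lipschitz, part (ii) gives $\Delta_t=O((\gamma_{t+1}-\gamma_t)^2)$. Taking the geometric mean of these bounds and summing,
$$\sum_t\Delta_t=O\big(\sqrt{\log K/K}\big).$$

Hence all $\gamma_t$ are $\delta$-records once $K$ is large. Lemma 6 gives $\gamma_K\le\gamma^\star(\alpha')+\eta$ almost surely. By (2), the learner's error is at least the Bayes error given $\mathcal F_K$. Letting $\eta\to0$ and $\alpha'\downarrow\alpha$ proves the lower bound.

### Step 4: The upper bound

Suppose a rule of cost less than $\alpha$ reaches $\gamma$. By $(\ast)$, we may take a Markov rule $\tau$ with continuous $P_j<1$ and levels $0=u_1<\dots<u_K\le u_{K+1}=\gamma$, such that $\Phi_\tau(u)<\Phi_\tau(u_j)$ whenever $u<u_j$. Put $n'=\lceil\sqrt\varepsilon N\rceil=o(N)$. The learner sets $n'$ pool points aside and works with the rest.

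**Recovering the analyst's predictions.** The analyst's extra information is small:
$$I(\theta;X,\text{pins}\mid X')=O(\varepsilon N).\tag{4}$$
The bound persists when we also condition on $U$ and the requested labels, since the labels are functions of $(\theta,X',U)$.

At the end of each stage, the learner labels further uniformly random points, whose number is uniform in $\{0,\dots,n'-1\}$. By the chain rule and (4), the extra information about the label of one more random point is then $O(\sqrt\varepsilon)$ on average. By Pinsker's inequality and (i), the learner's own posterior probability that $y_i=1$ is $p_{\gamma_t}(h_i^t)+o(1)$ for all but $o(N)$ unlabeled points.

**Following the rule.** The first stage labels each point with probability $P_1(0)$. We claim that after stage $t$,

- the law of $(s,h^t)$ on the unlabeled points is that of $(s,\xi_{\gamma_t})$ on $\{\tau>u_t\}$, and
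- $\gamma_t\ge u_{t+1}$.

The first claim, together with $\gamma_t\ge u_t$, implies the second. Indeed, otherwise $Q^t=Q_\tau$ on $[\gamma_t,u_{t+1})$, and (iii) contradicts $\Phi_\tau(\gamma_t)<\Phi_\tau(u_{t+1})$. For $t=1$, the first claim follows from (i).

Assume both claims for $t$. The function $p_u(h)$ is strictly increasing in $h$, and $p_u(\xi_u)$ is a martingale. So $u\mapsto\mathbb E[p_u(\xi_u)^2;\tau>u_t]$ is continuous and strictly increasing for $u\ge u_t$. Inverting these two functions, the learner consistently estimates $\gamma_t$ and then $h_i^t$.

It labels each unlabeled point with probability $\mathbb P(\tau=u_{t+1}\mid\tau>u_t,\ \xi_{\gamma_t}=h_i^t)$, evaluated at the estimates. This probability is continuous in $(\gamma_t,h_i^t)$, being a ratio of Brownian bridge expectations. The remaining points have the law of $(s,\xi_{\gamma_t})$ on $\{\tau>u_{t+1}\}$, and (i) gives the first claim for $t+1$.

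**Predicting.** We now have $\gamma_K\ge\gamma$. The learner labels a uniform number in $\{0,\dots,n'-1\}$ of the reserved points and outputs its Bayes classifier. Given $w$, these points and the test point are i.i.d. The chain rule and (4) show that access to $\mathcal F_K$ would reduce its error by only $o(1)$. So its error is at most $\operatorname{Err}(\gamma)+o(1)$. With high probability it uses fewer than $\alpha N$ labels, and otherwise it aborts. ∎

## B Proof of Proposition 5

We use the following standard results [18, 19]. Let $P$ be a law on $\mathbb R^n$ with density $p$, let $\mathcal N=\mathcal N(a,I)$, and let $\mathcal I=\mathbb E_P\|\nabla\log(dP/d\mathcal N)\|^2$.

- *Log-Sobolev, Talagrand and HWI inequalities:* $\mathrm{KL}(P\|\mathcal N)\le\mathcal I/2$, $\ W_2(P,\mathcal N)^2\le2\,\mathrm{KL}(P\|\mathcal N)$, and $\mathrm{KL}(P\|\mathcal N)\le W_2(P,\mathcal N)\sqrt{\mathcal I}$.
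- *Stam's inequality:* the differential entropy of $P$ is at least $\frac n2\log(2\pi en/\mathbb E_P\|\nabla\log p\|^2)$.
- *Marton's inequality:* a law at divergence $\mathrm{KL}$ from a product measure on $n$ coordinates can be coupled with it at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}/2}$.
- *Gaussian channels:* as functions of the signal-to-noise ratio, $I'=\mathrm{mmse}/2$. For scalar inputs, $\mathrm{mmse}'$ is minus the mean squared posterior variance, and $I$ is $W_2$-continuous in the input law.

Until Section B.5 we fix $t$ and drop it from the notation. Unmarked matrix norms are Frobenius norms. Bounds $O(\cdot)$ on random variables hold in every $L^p$, with exponents $c>0$ that may depend on $p$.

### B.1 The pool given many posterior samples

Let each of $\phi,\psi$ be a Lipschitz function, the quantizer, or the indicator of a quantizer cell. Pinning $j$ reduces the expected posterior variance of $\phi(\theta_i)$ by the variance of its conditional mean given the new pin. These reductions telescope, so their average over $j$ and over the number of pins is $O(N^{-1/2})$. The pin determines $\psi(\theta_j)$ up to $O(1/N)$. By Cauchy–Schwarz,
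$$\sum_{i,j}\mathbb E\,\big|\operatorname{Cov}(\phi(\theta_i),\psi(\theta_j)\mid\mathcal F)\big|=O(N^{7/4}).\tag{5}$$
Hölder's inequality then gives $\|\operatorname{Cov}(\theta\mid\mathcal F)\|=O(N^{1-c})$.

Let $\theta^1,\dots,\theta^R$ be independent posterior samples, which we call *replicas*, and let $\bar s,\bar w$ be their averages. Each pair $(\mathcal F,\theta^a)$ has the law of $(\mathcal F,\theta)$. Let $\mathbf S$ and $\mathbf W$ have columns $s^a-\bar s$ and $w^a-\bar w$, and put $A=\mathbf S\mathbf W^\top$. By (5) and the concentration of $\|s\|^2$ and $\|w\|^2$, we have $v=\lambda-\gamma+o(1)$ and
$$\mathbf S^\top\mathbf S=N(1-q)\big(I-\tfrac1R\mathbf 1\mathbf 1^\top\big)+O(N^{1-c}),\qquad\mathbf W^\top\mathbf W=v\big(I-\tfrac1R\mathbf 1\mathbf 1^\top\big)+O(N^{-c}).\tag{6}$$

**Lemma 7.** Let $M$ be a discrete random variable that determines $D$ and has $H(M)=O(N\sqrt R)$. Then
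$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X\mid\theta^{1:R},M)\,\|\,\mathcal N(A,I)\big)=o(RN),\qquad\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X\mid M)\,\|\,\mathcal N(0,I)\big)=o(RN).$$

*Proof.* Conditioning on $M$ increases an expected divergence by at most $H(M)$. The second claim follows, since $\mathrm{KL}(\operatorname{Law}(X)\|\mathcal N(0,I))\le\mathbb E\|sw^\top\|^2/2=O(N)$. For the first claim it suffices to take $M=D$.

Let $\pi_D(X)=\mathbb P((X',U)\in E_D\mid X)$. This function is smooth, and
$$\Xi:=\nabla\log\pi_D(X)=\varepsilon^{-1/2}\,\mathbb E[G'\mid\mathcal F].$$
A standard Gaussian vector conditioned on an event of probability $p$ has a mean of squared norm at most $2\log(1/p)$. Hence $\mathbb E\|\Xi\|^2\le2H(D)/\varepsilon=O(N\sqrt R)$.

By (2) and (3), the density of $X$ given $(\theta^{1:R},D)$ is proportional to
$$\pi_D(X)\,L^{1-R}\exp\Big(-\tfrac12\|X\|^2+\sum_a(s^a)^\top Xw^a\Big).$$
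Since $\nabla\log L=\langle sw^\top\rangle$, its score relative to $\mathcal N(A,I)$ is
$$T=\Xi+R\,\bar s\bar w^\top-(R-1)\langle sw^\top\rangle.$$

Let $\mathcal L=\{\bar sa^\top+b\bar w^\top:a\in\mathbb R^d,b\in\mathbb R^N\}$, a subspace of dimension between $N$ and $N+d$. The component of $T$ orthogonal to $\mathcal L$ has norm at most
$$\|\Xi\|+R\,\|\bar s-\langle s\rangle\|\,\|\bar w-\langle w\rangle\|+R\,\|\operatorname{Cov}(s,w\mid\mathcal F)\|.$$
The second term is $O(\sqrt N)$, because $\bar s$ and $\bar w$ are averages of $R$ conditionally independent vectors. The third is $O(RN^{1/2-c})$. By the log-Sobolev inequality, the divergence conditional on the $\mathcal L$-component of $X$ has mean $O(N\sqrt R)$.

It remains to treat the $\mathcal L$-component. The projection of $X-A$ on $\mathcal L$ has squared norm at most $2\|X-A\|_{\rm op}^2$, which is $O(N)$ by (6). The Fisher information of this component has mean at most $2\mathbb E\|T\|^2+O(N)=O(R^2N)$. By Stam's and Jensen's inequalities, its divergence has mean $O(N\log R)$. ∎

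By Talagrand's inequality, we can write on an extended probability space
$$X=A+G+\mathbf E,\qquad\mathbb E\|\mathbf E\|^2=o(RN),\tag{7}$$
where $G$ is standard Gaussian and independent of $(\theta^{1:R},M)$.

### B.2 Proof of (i), (ii) and the test error

Let $M$ contain a finite discretization of every row's history, at an arbitrary fixed precision. Multiply (7) by $w^a-\bar w$ for a uniformly random $a$. We use (6), together with
$$\|\mathbf E\mathbf W\|^2/R=o_P(N)\qquad\text{and}\qquad\|X(\bar w-\langle w\rangle)\|^2=o_P(N).$$
The result is
$$Xw^a=h+v\,s^a+\sqrt v\,\zeta+o_P(\sqrt N),$$
where $\zeta\sim\mathcal N(0,I_N)$ is independent of $(\theta^a,M)$.

Now replace the replica by the true $\theta$, and add $\ell_i=x_i\cdot w$ to the empirical law. The law of large numbers gives
$$\ell\mid s,\mathcal H_t\ \sim\ \mathcal N\big(h^t+(\lambda-\gamma_t)s,\ \lambda-\gamma_t\big)\quad\text{under }\hat{\mathbb P}.\tag{8}$$
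This also holds for $t=-1$, directly from (1).

By (3), the $s_i$ are independent given $(w,\mathcal F_t)$. Another application of the law of large numbers shows that $s\mid\ell,\mathcal H_t$ has law $\nu_{\lambda,\ell}$, conditioned on the label if it is known. Dividing this conditional density by the one in (8), we find that $s\mid\mathcal H_t$ has law $\nu_{\gamma_t,h^t}$, conditioned in the same way.

By (5), $N^{-1}\sum_ia_i(\phi(s_i)-\mu_i^t(\phi))\to0$ for bounded weights $a_i$ depending on the histories. So this conditional law also equals $\mu^t$.

By (8), $\exp(\mathrm iz(h^t-\gamma_ts)+z^2\gamma_t/2)$ is a martingale in the filtration $(s,\mathcal H_t)$, for every real $z$. This gives the monotonicity of $\gamma_t$ and the law of the increments. The arguments only used that the histories are independent of $\theta$ given $\mathcal F_t$. By (2), this remains true if we add decisions made by the learner at time $t$. This proves (i).

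The same argument applies to the columns, with $\ell=\rho X^\top s$ and with $\beta\lambda$ and $\beta\lambda q$ in place of $\lambda$ and $\gamma$. Their prior is $\mathcal N(0,1)$, so their limiting posterior marginals are Gaussian with variance $1/(1+\beta\lambda q)$. Second moments pass to the limit because fourth moments are bounded. Therefore $\lambda-\gamma=\lambda/(1+\beta\lambda q)$, that is, $q=g(\gamma)$. The rows give $q=Q^t(\gamma)\le1$. This proves (ii) and $\gamma\le\Gamma$.

For the test error, fix the signal value $s_0$ of the test point. The $\chi^2$-divergence of $\langle\mathcal N(s_0w,I)\rangle$ from $\mathcal N(s_0\langle w\rangle,I)$ is
$$\big\langle\exp\big(s_0^2\,(w^1-\langle w\rangle)\cdot(w^2-\langle w\rangle)\big)\big\rangle-1.$$
Restrict the posterior to $\|w\|^2\le2\lambda$, which removes mass $o_P(1)$. The exponent is then bounded and tends to $0$ in probability. So the predictive law of $(x,y)$ is $o_P(1)$-close in total variation to (1) with $w$ replaced by $\langle w\rangle$. The Bayes error of that law is $\operatorname{Err}(\gamma)$.

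### B.3 The posterior entropy

Let $\pi_i$ be the posterior law of $[\theta_i]$, and let $\mathsf H$ be the entropy of the posterior law of $[\theta]$. Round $\pi_i$ to $\hat\pi_i(x)\propto\lfloor R\pi_i(x)\rfloor+1$, so that $\pi_i\le(1+J/R)\hat\pi_i$.

From now on, $M$ consists of $D$, all the $\hat\pi_i$, and the numbers $q$, $v$, $\mathsf H/N$ rounded to precision $1/N$. Put $\Theta=([\theta^a])_{a\le R}$ and $\Pi=\bigotimes_i\hat\pi_i^{\otimes R}$.

**Lemma 8.** We have $\mathbb E\,\mathrm{KL}(\operatorname{Law}(\Theta\mid M)\,\|\,\Pi)=O(JN)$ and
$$\mathsf H=\sum_iH(\pi_i)-\tfrac N2(1-q)v+o_P(N).\tag{9}$$

*Proof.* Each pinned coordinate contributes at most $J$ to the divergence. Group the other rows, and separately the other columns, into classes on which $M$ records the same data. There are $N^{o(1)}$ classes, and each $\Theta_i$ takes $J^R=N^{o(1)}$ values.

Because the learner is symmetrized, $\operatorname{Law}(\Theta\mid M)$ is exchangeable within each class. So is $\Pi$. Let $n_b$ be the size of class $b$ and $P_b$ the empirical law of $\Theta_i$ on it. The method of types bounds the remaining divergence by
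$$\mathbb E\Big[\sum_bn_b\,\mathrm{KL}(P_b\,\|\,\hat\pi_b^{\otimes R})\,\Big|\,M\Big]+N^{o(1)}.$$
By (5), every count $n_bP_b(x)$ differs from its posterior mean by $O(N^{1-c})$ in expectation. At a cost of $o(N)$, we may thus replace $P_b$ by $n_b^{-1}\sum_{i\in b}\pi_i^{\otimes R}$. By convexity, this law has divergence at most $J$ from $\hat\pi_b^{\otimes R}$. The first claim follows.

In the rest of the proof, all quantities are evaluated at the given value of $M$, and error terms are small in $L^1$. The first claim gives
$$H(\Theta\mid M)=R\sum_iH(\pi_i)+o(RN).$$
Also $H(\Theta\mid X,M)=R\,\mathsf H+o(RN)$. The difference of these two entropies is $I(\Theta;X\mid M)$. By Lemma 7, it equals the mean of $\mathrm{KL}(\operatorname{Law}(X\mid\Theta,M)\|\mathcal N(0,I))$ up to $o(RN)$.

For an upper bound, condition on the unquantized replicas. Lemma 7 and (7) give the bound
$$\mathbb E\big[X\cdot A-\tfrac12\|A\|^2\mid M\big]+o(RN)=\tfrac12\mathbb E[\|A\|^2\mid M]+o(RN).$$

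For a lower bound, define $A_\Theta=\mathbf S_\Theta\mathbf W_\Theta^\top$ from the quantized replicas, centered at the means of the $\hat\pi_i$. As in (6), $\|\mathbf S_\Theta\|_{\rm op}=O(\sqrt N)$. Hence
$$\|A-A_\Theta\|\le\|\mathbf S-\mathbf S_\Theta\|\,\|\mathbf W\|_{\rm op}+\|\mathbf S_\Theta\|_{\rm op}\|\mathbf W-\mathbf W_\Theta\|\tag{10}$$
is $o(\sqrt{RN})$ in $L^2$. The mean divergence is at least $\mathbb E[X\cdot A_\Theta-\frac12\|A_\Theta\|^2\mid M]$, which matches the upper bound by (7).

Finally, $\|A\|^2=RN(1-q)v+o(RN)$ by (6). Dividing by $R$ gives (9). ∎

### B.4 Proof of (iii)

**Lemma 9.** Let $s\in\mathbb R^N$ be random with $\mathbb E\|s\|^2=S$, and let $I(r)$ be its mutual information with a Gaussian observation of signal-to-noise ratio $r$. Let $w\in\mathbb R^d$ be independent of $s$, with independent centered coordinates whose variances $v_j$ sum to $v$. For $Y=sw^\top+G$ and $p\in[0,1)$,
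$$I(s,w;Y)\le I(pv)+\tfrac12(1-p)vS-\tfrac d2\big(p+\log(1-p)\big)+S\Big(\sum_jv_j^2\Big)^{1/2}.$$

*Proof.* Let $I_j$ be the information about $(s,w)$ in the columns $Y_1,\dots,Y_j$ together with a Gaussian observation of $s$ of ratio $r+p\sum_{l>j}v_l$. Then $I_d\ge I(s,w;Y)$ and $I_0\le I(pv)+rS/2$.

Let $e_j(r)$ be the minimum mean squared error for $s$ given the same data without $Y_j$. We use the Gaussian maximum entropy bound and the inequality $\log\det(I+P+P')\le\operatorname{tr}P+\log\det(I+P')$ for positive semidefinite $P,P'$. They show that adding $Y_j$ contributes at most
$$\tfrac12\big[v_je_j+\log(1+v_j(S-e_j))\big]\le\tfrac12\big[pv_je_j+(1-p)v_jS-p-\log(1-p)\big].$$
Increasing the ratio by $pv_j$ instead contributes at least $\frac12pv_j\,e_j(r+pv_j)$. The difference of the two contributions is $I_j-I_{j-1}$.

For $r$ uniform in $[0,r_0]$, the mean of $e_j(r)-e_j(r+pv_j)$ is at most $v_jS/r_0$. Sum over $j$ and take $r_0^2=\sum_jv_j^2$. ∎

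By Lemma 8 and Marton's inequality, we can couple $\Theta$ with $\Theta'\sim\Pi$ given $M$, independently of $G$, so that
$$\mathbb E\|\Theta-\Theta'\|^2=O(J^2N\sqrt{RJ})=o(RN).$$
Let $A'=A_{\Theta'}$ and $Y=A'+G$. As in (10), $\mathbb E\|A-A'\|^2=o(RN)$. By (7), the second part of Lemma 7 and Talagrand's inequality,
$$\mathbb E\,W_2\big(\operatorname{Law}(Y\mid M),\mathcal N(0,I)\big)^2=o(RN).$$
The relative score of $\operatorname{Law}(Y\mid M)$ is $\mathbb E[A'\mid Y,M]$, whose squared norm has mean $O(RN)$. So the HWI inequality gives
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y\mid M)\,\|\,\mathcal N(0,I)\big)=o(RN).\tag{11}$$

Given $M$, this divergence equals $\frac12\mathbb E\|A'\|^2-I(A';Y)$, and $A'$ is a sum of $R$ independent centered rank-one matrices. The information $I(A';Y)$ is at most $R$ times the information about one summand given the others.

Apply Lemma 9 to one summand. In the limit, $S/N\to1-q$, $v\to\lambda-\gamma$, $\sum_jv_j^2\to0$, and $I(r)/N\to\frac12\int_\gamma^{\gamma+r}(1-Q^t)$. Since $q=g(\gamma)$,
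$$-\frac1\beta\big(p+\log(1-p)\big)=\int_\gamma^{\gamma+pv}(g-q).$$
Thus the divergence in (11), divided by $RN$, is asymptotically at least $\frac12\int_\gamma^{\gamma+pv}(Q^t-g)$. Taking rational $p$ and using continuity proves (iii).

### B.5 Proof of (iv)

**A small stage removes little entropy.** At the true $\theta$, the exponent in (3) is $\lambda N/2+o(N)$ in $L^1$. So the divergence of the posterior from the prior is $\lambda N/2-\log L_t+o_P(N)$.

Quantization decreases this divergence by a nonnegative amount with mean $I(\theta;\mathcal F_t\mid[\theta])$. Since $[\theta]$ determines the labels, this mean is at most
$$\tfrac12\mathbb E\|sw^\top-\rho[s][\omega]^\top\|^2+H(\text{pins})=o(N).$$
The prior log-probability of $[\theta]$ is deterministic up to $o(N)$ in $L^1$. Hence
$$\mathsf H_t-\mathsf H_{t+1}=\log(L_t/L_{t+1})+o_P(N).$$

Given $\mathcal F_t$, the variable $D_{t+1}$ has at most $(2e/\delta)^{\delta N}$ possible values. Each has probability at most the corresponding ratio $L_{t+1}/L_t$. A union bound yields
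$$\mathsf H_t-\mathsf H_{t+1}\le N\delta\log(2e/\delta)+o_P(N).\tag{12}$$

**Evaluating the entropy loss.** By (5), $\sum_i\log\hat\pi_i^t([\theta_i])$ concentrates given $\mathcal F_t$. Its conditional means given $\mathcal F_t$ and $\mathcal F_{t+1}$ therefore agree up to $o_P(N)$. This means that
$$\sum_i\big(H(\pi_i^t)-H(\pi_i^{t+1})\big)=\sum_i\mathrm{KL}(\pi_i^{t+1}\|\hat\pi_i^t)+o_P(N).$$

By lower semicontinuity of the divergence, the average term over rows is asymptotically at least $I(s;\mathcal H_{t+1}\mid\mathcal H_t)$ under $\hat{\mathbb P}$. By (i), this is at least $\frac12\int_{\gamma_t}^{\gamma_{t+1}}(1-Q^t)$. The average over columns is likewise at least $\frac12\log(v_t/v_{t+1})$. Now use (9) and the identity
$$\frac{d}{du}\big[(1-g(u))(\lambda-u)\big]=-(1-g(u))-\frac1{\beta(\lambda-u)}.\tag{13}$$
They show that $(\mathsf H_t-\mathsf H_{t+1})/N$ is asymptotically at least $\frac12\int_{\gamma_t}^{\gamma_{t+1}}(g-Q^t)$. Comparing with (12) proves the second claim of (iv).

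**The initial level.** The divergence of the quantized posterior at time $0$ from the prior equals $\sum_iH(\pi_i^0)-\mathsf H_0$ plus the sum of the marginal divergences. By (9), (13) and Fatou's lemma,
$$\liminf_N\frac1NI([\theta];\mathcal F_0)\ge\frac12\big(\lambda-\mathbb E\Phi(\gamma_0)\big).$$
On the other hand, $I([\theta];\mathcal F_0)\le I(\theta;X)+o(N)$. Lemma 9 with $p=u/\lambda$ bounds this by $\frac N2(\lambda-\Phi(u))+o(N)$ for every $u\le\Gamma$. Hence $\mathbb E\Phi(\gamma_0)\ge\max\Phi$, and $\gamma_0$ is a maximizer almost surely. ∎

## C Proofs of Theorems 2–4

### C.1 Analysis of Algorithm 1

**Lemma 10.** Suppose round $k$ queries each unlabeled point with probability $P_k(h_i)$, where $P_k$ is piecewise continuous. Define recursively $u_0=q_0=0$, $q_k=Q_\tau(u_{k-1})$ and $u_k=g^{-1}(q_k)$, where $\tau$ stops at $u_{k-1}$ with probability $P_k(\xi_{u_{k-1}})$. If the $q_k$ are strictly increasing, then the queried fraction converges to the cost of $\tau$ and the error converges to $\operatorname{Err}(u_K)$.

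*Proof.* We use Gaussian conditioning [11]. Write $X=sw^\top+Z$. Let $\mathsf E_k$ and $\mathsf A_k$ be the projections orthogonal to $e_1,\dots,e_k$ and to $a_1,\dots,a_k$. Round $k$ uses $Z$ only through $\mathsf A_{k-1}Z^\top e_k$ and $\mathsf E_kZa_k$. Given $(s,w)$ and everything revealed before, each of these is standard Gaussian on a subspace of codimension at most $K$. So $\mathsf E_kZa_k=G_k+O_P(1)$, with a fresh $G_k\sim\mathcal N(0,I_N)$.

Assume inductively that $h$ is within $o_P(\sqrt N)$ of a vector of i.i.d. copies of $\xi_{u_{k-1}}$, and that $\|\mathsf A_{k-1}w\|^2\to v:=\lambda-u_{k-1}$. The labeled set then agrees with the one chosen by $\tau$ up to $o_P(N)$ points.

The functions $m_u$ and $m_u^\pm$ are continuous and have linear growth for $u>0$. So the vector $m^k$ of round $k$ is within $o_P(\sqrt N)$ of the corresponding posterior means. These form a martingale, which gives
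$$m^j\cdot m^k/N\to q_{\min(j,k)},\qquad s\cdot m^k/N\to q_k.$$
Therefore $s\cdot e_k/\sqrt N\to\sqrt{q_k-q_{k-1}}$ and $\mathsf E_ks=s-m^k+o_P(\sqrt N)$.

The vector $a_k$ is proportional to $(s\cdot e_k)\mathsf A_{k-1}w$ plus fresh Gaussian noise. Hence $w\cdot a_k>0$ with high probability, and
$$(w\cdot a_k)^2\to\frac{\beta(q_k-q_{k-1})v^2}{1+\beta(q_k-q_{k-1})v}=u_k-u_{k-1}=\Delta.$$
The increment of $h$ is thus $\Delta s+\sqrt\Delta\,G_k+o_P(\sqrt N)$, which closes the induction. Finally, $\hat w\cdot w$ and $\|\hat w\|^2$ both tend to $u_K$, so the margin of a test point converges in law to $\xi_{u_K}$, jointly with $s$. ∎

The lemma also applies to the M-AL version. After its uniform first round, it agrees with a threshold rule up to $o_P(N)$ points. Its $q_k$ increase strictly because $V>0$.

**Proof of Theorem 2(a).** By $(\ast)$, take a Markov rule $\tau$ of cost less than $\alpha$ with $Q_\tau\ge g+a$ on $[0,\gamma]$. In round $k$, use the continuous function
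$$P_k(h)=\mathbb P(\tau\le u_{k-1}\mid\tau>u_{k-2},\ \xi_{u_{k-1}}=h),$$
with $u_{-1}=-1$. Then $q_k=Q_\tau(u_{k-1})\ge q_{k-1}+a$ as long as $u_{k-1}\le\gamma$. So the level exceeds $\gamma$ within $1+1/a$ rounds. ∎

### C.2 Proof of Theorem 2(b)

**Regular problems.** Put $u_L=(\beta\lambda^2-1)_+/(1+\beta\lambda)$. The linear estimator gives $Q(u)\ge u/(1+u)$, so $Q\ge g$ on $[0,u_L]$. Between the levels of a rule,
$$Q_\tau'(u)\le\varrho(u):=\mathbb E\max\big\{\operatorname{Var}(s\mid\xi_u)^2,\ \mathbb E[\operatorname{Var}(s\mid\xi_u,y)^2\mid\xi_u]\big\}.$$
Call the problem *regular* if $\varrho<g'$ on $(u_L,\Gamma]$. This holds whenever both conditional variances are at most $1$, since then $\varrho\le1-Q\le1/(1+u)<g'$ on that interval.

In a regular problem, $g-Q_\tau$ increases between levels above $u_L$. Its left limit at a positive record is nonpositive. Hence a rule that reaches $\gamma$ has $Q_\tau\ge g$ on $[0,\gamma]$, and $\gamma^{\rm alg}=\gamma^\star$.

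The function $\gamma^\star$ is left-continuous by definition. For right-continuity, let $\tau$ reach $\gamma$ with cost less than $\alpha+\eta$. Remove the last $2\eta$ of its labeling mass to get $\tilde\tau$. Let $[0,\tilde\gamma]$ be the longest interval on which $Q_{\tilde\tau}\ge g$. It contains $u_L$ and all levels of $\tilde\tau$, so $\tilde\gamma\le\gamma^\star(\alpha)$. If $\tilde\gamma<\gamma$, then
$$\int_{\tilde\gamma}^\gamma(g'-\varrho)\le g(\gamma)-Q_{\tilde\tau}(\gamma)\le\sqrt{2\eta\,\mathbb Es^4}.$$
Thus $(\gamma-\tilde\gamma)_+\to0$ uniformly as $\eta\to0$.

**The two mixtures.** We check that both conditional variances are at most $1$, and that $V_u(h)$ decreases strictly to $0$ in $|h|$. For the Gaussian mixture this is clear, since $V_u(h)=\cosh^{-2}h$.

For the truncated mixture, rescale $\nu_{u,h}$ to the density proportional to $e^{-t^2/2+a|t|+bt}$, where $a\ge0$ and $b$ is proportional to $h$. Let
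$$F(x)=\int_0^\infty e^{xt-t^2/2}dt,\qquad F_\pm=F(a\pm b),\qquad\bar y=\frac{F_+-F_-}{F_++F_-}.$$
From $F'=xF+1$ we obtain
$$\operatorname{Cov}(t,y)=a(1-\bar y^2)+\frac2{F_++F_-},\qquad\operatorname{Var}(t)=1+a\operatorname{Cov}(t,y),$$
$$\sqrt V\ \propto\ \frac{\operatorname{Cov}(t,y)}{\sqrt{1-\bar y^2}}=a\sqrt{1-\bar y^2}+(F_+F_-)^{-1/2}.$$
Since $F$ is increasing and strictly log-convex, $\bar y^2$, $F_++F_-$ and $F_+F_-$ increase strictly in $|b|$, with limits $1$, $\infty$ and $\infty$. This proves the claim about $V$.

It also shows that the variance of $\nu_{u,h}$ is largest at $h=0$, where it is at most $\mathbb Es^2=1$. Given the label, $t$ is a truncated Gaussian, whose variance is at most $1\le\operatorname{Var}(t)$. Scaling back, both conditional variances of $s$ are at most $1$.

**Optimality of M-AL.** We use a mass comparison of the kind found in [20]. For symmetric $\nu$, the process $|\xi|$ is Markov. Its transition density over a step $\Delta$ is $\cosh(hh'/\Delta)$ times a function of $h$ and a function of $h'$. It therefore has a monotone likelihood ratio and preserves nonincreasing functions.

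Fix $\gamma<\gamma^\star(\alpha)$, and take $\tau$ of cost $\alpha_1<\alpha$ with $Q_\tau\ge g+a$ on $[0,\gamma]$. Let $\tau_{\rm M}$ be the rule of the M-AL version, with levels $u_k$. Define $d_0=0$ and
$$d_k=\sup_{x\ge0}\Big(\mathbb P(\tau\le u_{k-1},\,|\xi_{u_{k-1}}|\le x)-\mathbb P(\tau_{\rm M}\le u_{k-1},\,|\xi_{u_{k-1}}|\le x)\Big)_+.$$

We track this deficit from one round to the next.

- The evolution of $|\xi|$ does not increase it, because the transition preserves nonincreasing functions with values in $[0,1]$.
- The new labels of $\tau$ increase it by at most $b_k=\mathbb P(u_{k-2}<\tau\le u_{k-1})$.
- The new labels of $\tau_{\rm M}$ either add $\alpha/K$ to the second probability or exhaust $\{|\xi|\le x\}$.

Hence
$$d_k\le(d_{k-1}+b_k-\alpha/K)_+.$$
Since $\sum_kb_k\le\alpha_1$, at most $K\alpha_1/\alpha$ rounds have $d_k>0$.

In every other round, the monotonicity of $V$ gives $Q_{\tau_{\rm M}}(u_{k-1})\ge Q_\tau(u_{k-1})$. If $u_{k-1}\le\gamma$, this means $q_k\ge q_{k-1}+a$. As $q_K\le1$, we get $u_K>\gamma$ once $K(1-\alpha_1/\alpha)a>1$. Lemma 10 and Theorem 1 finish the proof. ∎

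### C.3 Proof of Theorem 3

Let $\Lambda=g-Q$. By regularity, $\Lambda\le0$ on $[0,u_\circ]$, and $\Lambda$ is strictly increasing beyond $u_L$. In particular, $u_\circ>0$ if and only if $\beta\lambda^2>1$.

For PL, Proposition 5(i) and (ii) with $K=1$ show that the final level solves $\Lambda=\alpha\bar V$. By regularity this equation has a unique solution $\gamma^{\rm PL}(\alpha)$. Algorithm 1 with one uniform batch approaches it as $K\to\infty$. Hence
$$\operatorname{eff}(\alpha)=\frac{\Lambda(\gamma^\star(\alpha))}{\alpha\,\bar V(\gamma^\star(\alpha))}.$$

A rule of cost less than $\alpha$ that reaches $\gamma$ satisfies
$$\Lambda(\gamma)\le\mathbb E[V_\gamma(\xi_\gamma);\tau\le\gamma]\le\alpha V_\gamma(0).$$
This gives the upper bound, and shows that $\gamma^\star(\alpha)\to u_\circ$ as $\alpha\to0$.

Conversely, label at level $u_\circ$ the mass $(1-\eta)\alpha$ with smallest $|\xi|$. For small $\alpha$, this rule has $Q_\tau-Q\ge(1-2\eta)\alpha V_{u_\circ}(0)$ on a fixed interval to the right of $u_\circ$. So $\Lambda(\gamma^\star(\alpha))\ge(1-2\eta)\alpha V_{u_\circ}(0)$, which gives the limit. The limit equals $1$ exactly when $\xi_{u_\circ}=0$ almost surely, that is, when $u_\circ=0$.

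For the strict inequality, label a uniform mass $\alpha/2$ at level $0$. At level $u'=\gamma^{\rm PL}(\alpha/2)>0$, label the unlabeled mass $\alpha/2$ with smallest $|\xi|$. For $u\ge u'$, the function $h\mapsto\mathbb E[V_u(\xi_u)\mid|\xi_{u'}|=h]$ is nonincreasing and not constant. Thus $Q_\tau>Q+\alpha\bar V$ on $[u',\Gamma]$. By compactness, this remains true with slightly less mass in the second batch. Hence $\gamma^\star(\alpha)>\gamma^{\rm PL}(\alpha)$. ∎

### C.4 Proof of Theorem 4

Take $\beta=1$ and $\lambda$ large, so that $u_L=\lambda-1$. Let $s$ be uniform on $\{\pm a,\pm\sqrt{2-a^2}\}$.

**Choosing the parameters.** Consider first the limit $a=0$, in which $y$ is a fair coin when $s=0$. With $r=1/(1+e^u)\le1/2$ and $x=\cosh(\sqrt2h)-1$,
$$\operatorname{Var}(s\mid\xi_u=h)=\frac{2r(1+(1-r)x)}{(1+rx)^2}\le1,\qquad V_u(0)=2r^2\le2e^{-2u}.$$
The variance given the label is at most $1/2$. Hence $\varrho\le1/(1+u)<g'$ on the closed interval $[u_L,\Gamma]$.

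For large $u$, the value $V_u(h)$ is bounded below by a constant on $[u/\sqrt2,\,u/\sqrt2+1]$. So $\bar V(u)\ge c\,u^{-1/2}e^{-u/4}$. For large $\lambda$ it follows that
$$V_u(0)<\bar V(u)/C\qquad\text{on }[u_L,\Gamma].\tag{14}$$
By continuity, regularity and (14) also hold for some small $a>0$, which we now fix.

**The level reached by M-AL.** The last level of the M-AL version satisfies
$$\Lambda(u_K)\le\mathbb E[V_{u_K}(\xi_{u_K});\ \tau_{\rm M}<\infty]\le2\alpha.$$
Thus $u_K\le u_\circ+o(1)$ as $\alpha\to0$.

Fix $\eta>0$. After $\eta K$ rounds, $Q_{\tau_{\rm M}}-Q$ is at least a positive constant that does not depend on $K$. Since $Q\ge g$ on $[0,u_\circ]$, the level passes $u_\circ$ within a bounded number of further rounds. For large $K$, all but a fraction $2\eta$ of the labels are therefore chosen at levels $u_\circ+o(1)$. At those times $|\xi|$ lies below its $\alpha$-quantile, which is $o(1)$. Consequently,
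$$\Lambda(u_K)\le\alpha\big(V_{u_\circ}(0)+4\eta+o(1)\big),\qquad\Lambda\big(\gamma^{\rm PL}(\alpha/C)\big)=\frac\alpha C\big(\bar V(u_\circ)+o(1)\big).$$
By (14), $u_K<\gamma^{\rm PL}(\alpha/C)$ for small $\eta$ and $\alpha$ and large $K$. Since $\operatorname{Err}$ is strictly decreasing, the theorem follows. ∎
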